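# A SETH Lower Bound for Short Subgroup Descriptions in the Size of the Closure System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shortest description of a subgroup can be found in time $N\cdot\mathrm{poly}$, where $N$ is the number of equivalence classes of descriptions and poly is a polynomial in the size of the dataset. We ask how much of the factor $N$ can be saved if the description may be $\rho$ times longer than necessary. For every constant $\rho\ge1$ and $\epsilon>0$ we show that time $N^{1/\rho-\epsilon}\cdot\mathrm{poly}$ is impossible unless the Strong Exponential Time Hypothesis (SETH) fails. If the data is accessed only through its closure operator and only evaluations of that operator are counted, the bound holds unconditionally, and the exponent $1/\rho$ is attained for every integer $\rho$. For running time the bound is nearly tight as $\rho$ grows: given $N$, a randomized algorithm needs only time $N^{O(\log\log\rho/\rho)}\cdot\mathrm{poly}$.

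## 1 Introduction

Non-redundant subgroup discovery, as introduced by Boley and Grosskreutz [3], treats descriptions as equivalent if they select the same data records. It reports one shortest member of each interesting equivalence class. For a dataset with $m$ records and $n$ attributes, [3] gives two ways of obtaining such representatives. A greedy algorithm takes polynomial time per class, but it may exceed the minimum length by a factor of about $\ln m$. An inductive algorithm is exact and takes time $O(|\mathcal S^\equiv|\,n^2m^2)$, where $\mathcal S^\equiv$ is the search space of classes.

The inductive algorithm reaches a class only after visiting its generalizations, and there may be exponentially many of them even if only one class is interesting. It is natural to hope that a constant slack in the length makes almost all of these visits unnecessary. We therefore study the following problem.

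*Problem 1 (*$\rho$-REPRESENTATIVE*). Given* a dataset and a description $H$ with non-empty extension, *compute* a description equivalent to $H$ that is at most $\rho$ times as long as a shortest one.

We measure its complexity by the number $N$ of equivalence classes. Our lower bound for running time counts all classes of the dataset. Our upper bounds need to count only those that generalize $H$.

*Results and Contribution* The main result (Theorem 3) is that, under SETH, Problem 1 cannot be solved in time
$$N^{1/\rho-\epsilon}\,(nm)^{O(1)}$$
for any constants $\rho\ge1$ and $\epsilon>0$. The bound carries over to subgroup discovery with the binomial test quality function and a single interesting class. Under SETH, then, the exponent of the search space in the exact algorithm of [3] is optimal, and descriptions of twice the minimum length still cost about the square root of the search space. The proof uses a construction that makes the closure system of a set cover instance small without changing which small subfamilies are covers.

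Two further results show how close this is to the truth. For algorithms that see the data only through the closure operator, we prove the same lower bound on the number of evaluations without any hypothesis, and we match it for every integer $\rho$ (Theorem 5). For running time we give a randomized algorithm that, supplied with an upper bound $N$ on the number of classes, takes time $N^{O(\log\log\rho/\rho)}(nm)^{O(1)}$ for all $\rho\ge4$ (Theorem 9). It rests on an entropy inequality valid in every closure system. A factor $O(\log\log\rho)$ between the two time exponents remains open.

*Prior Work* Finding a minimum representative is equivalent to minimum set cover, so Feige's threshold [7] limits what polynomial time can achieve [3]. Further hardness results for generators of closed sets appear in [11]. These results do not determine the dependence on $N$.

Under SETH, finding $k$ out of $n$ sets that form a cover takes time about $n^k$ [16]. Karthik, Laekhanukit, and Manurangsi [13] extended this to approximation, and Lin [14] gave a simpler reduction with a larger gap. See Guruswami and Ren [9] for recent progress on the ratio. These results are the closest to our lower bound, and Lemma 1 is a version of Lin's reduction. They do not control the number of distinct unions of the sets, which is the quantity corresponding to $N$. Our contribution is to bring that number down to $n^{\rho k+o(1)}$.

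The number of classes generalizing $H$ is at most $\min\{2^m,2^n\}$. Hence the case $\rho=1$ of our bound, in terms of these classes, also follows from the Set Cover Conjecture [4]. Approximation algorithms are known for both $2^m$ and $2^n$. Up to polynomial factors, Cygan, Kowalik, and Wykurz [5] reach ratio $1+\ln r$ in time $2^{m/r}$, and Esmer et al. [6] reach ratio $\rho$ in time $(1+(\rho-1)^{\rho-1}/\rho^\rho)^n$. For ratio 2 these times are below $(2^m)^{0.37}$ and $(2^n)^{0.33}$. Theorem 3 shows that, under SETH, neither exponent carries over to $N$. Conversely, these algorithms give no bound sublinear in $N$ when the closure system is much smaller than $2^m$ and $2^n$.

## 2 Basic Definitions

Logarithms are binary, and $[n]=\{1,\dots,n\}$. Randomized algorithms may draw uniform integers from any given range, and they must be correct with probability at least $2/3$.

*Descriptions and Classes* A **dataset** $\mathcal D$ is a multiset of $m$ records over attributes $A_1,\dots,A_n$. A **description** $H$ is a set of constraints $(A_i=v)$. Its **extension** $\mathcal D[H]$ consists of the records satisfying all of them. Descriptions $G$ and $H$ are **equivalent**, written $G\equiv H$, if $\mathcal D[G]=\mathcal D[H]$. In this case $G$ is a **representative** of $H$. We write $\mathrm{opt}(H)$ for the minimum length of a representative of $H$, and $N(\mathcal D)$ for the number of equivalence classes.

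*Closure* Let $H$ have a non-empty extension. The set $\sigma(H)$ of all constraints satisfied throughout $\mathcal D[H]$ has at most $n$ elements. The map $\sigma$ is a closure operator [15], and $G\equiv H$ holds exactly if $G\subseteq\sigma(H)$ and $\sigma(G)=\sigma(H)$. For subsets of $\sigma(H)$ we write
$$X\vee Y=\sigma(X\cup Y).$$
This operation is associative and commutative, and it depends only on $\sigma(X)$ and $\sigma(Y)$. The number of closed subsets of $\sigma(H)$ is denoted by $N(H)$.

The search space $\mathcal S^\equiv$ of [3] consists of the classes whose optimistic quality estimate reaches a threshold. It is closed under generalization, so every interesting $H$ satisfies
$$N(H)\le|\mathcal S^\equiv|\le N(\mathcal D).$$
Run on the ground set $\sigma(H)$, the inductive algorithm [3, Theorem 9] finds a minimum representative of $H$ in time $N(H)\,(nm)^{O(1)}$.

*Hypothesis* We use **SETH** [12] in its randomized form: for every $\delta>0$ there is a $d$ such that no randomized algorithm decides satisfiability of $d$-CNF formulas with $v$ variables in time $O(2^{(1-\delta)v})$. Our reduction is deterministic, so the deterministic form suffices to exclude deterministic algorithms.

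## 3 Hard Datasets with Few Classes

We start from set cover instances with a large gap and a very small universe. The following lemma combines the reductions of [16] and [14]. We include a proof because we need the universe to be polylogarithmic.

**Lemma 1** *Fix integers $d$ and $t\ge k\ge1$. Given a $d$-CNF formula with $v$ variables, let $n=k2^{\lceil v/k\rceil}$. In time $n(\log n)^{O(1)}$ one can construct a set $U$ of size $(\log n)^{O(1)}$ and subsets $S_1,\dots,S_n$ of $U$ such that*

*(a) if the formula is satisfiable, then $k$ of the subsets cover $U$;*

*(b) otherwise no $t$ of the subsets cover $U$.*

*Proof.* After padding, split the variables into $k$ groups of equal size. Each $i\in[n]$ stands for a group together with an assignment to it. Let $U^0$ contain the $O(v^d)$ distinct clauses and one marker per group. Let $S^0_i$ contain the marker of its group and the clauses satisfied by its assignment. Then $U^0$ is covered by at most $k$ of these sets exactly if the formula is satisfiable.

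Let $F$ be the family of maps $[n]\to\{0,1\}^t$ that read $t$ prescribed binary digits of their argument. Every set of at most $t$ indices is mapped injectively by some member of $F$. Indeed, as long as two indices are not separated, a digit separating them increases the number of distinct images.

Let $\mathcal K$ be the family of $k$-element subsets of $\{0,1\}^t$. Let $U$ consist of all pairs $(f,g)$ with $f\in F$ and $g\colon\mathcal K\to U^0$. Since $|\mathcal K|$ is constant, $|U|=(\log n)^{O(1)}$. Put
$$S_i=\{(f,g)\colon\ g(K)\in S^0_i\text{ for some }K\in\mathcal K\text{ with }f(i)\in K\}.$$

For (a), let $I$ index a cover of $U^0$ by $k$ sets, and let $(f,g)\in U$. Choose $K\in\mathcal K$ containing $f(I)$. Some $i\in I$ has $g(K)\in S_i^0$, so $(f,g)\in S_i$.

For (b), let $|I|\le t$ and choose $f$ injective on $I$. For each $K$, at most $k$ indices $i\in I$ satisfy $f(i)\in K$. Their sets $S^0_i$ miss some element, which we take as $g(K)$. Then $(f,g)\notin S_i$ for all $i\in I$. □

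The usual translation into a dataset has one record for each $u\in U$. It only guarantees about $2^{|U|}$ classes at most, which is too weak for our purpose. We instead split each such record into many sparse ones, using a different prime for each $u$.

**Construction 1** *Let $S_1,\dots,S_n\subseteq U$ and $t\ge2$. Let $p_u$, for $u\in U$, be distinct primes with $n^{1/t}\le p_u\le2n^{1/t}$ and $t<p_u\le n$. For each $u\in U$ and each set $L$ of at most $t$ residues modulo $p_u$, define*
$$R_{u,L}=\{i\in[n]\colon\ u\notin S_i,\ \ (i\bmod p_u)\in L\}.$$
*The dataset $\mathcal D$ has $n$ attributes. It contains the record $D_+=(1,\dots,1)$ and, for each pair $(u,L)$, the record*
$$D_{u,L}(i)=\begin{cases}1,&\text{if }i\in R_{u,L}\\ *_{u,L},&\text{otherwise,}\end{cases}$$
*where the value $*_{u,L}$ occurs in no other record.*

The number of records is
$$m\le1+|U|\,(2n^{1/t}+1)^t\le1+3^t\,n\,|U|.$$
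For $I\subseteq[n]$ let $H_I=\{(A_i=1)\colon i\in I\}$, and put $H^*=H_{[n]}$.

**Lemma 2** *The dataset of Construction 1 has the following properties.*

*(a) $\mathcal D[H^*]=\{D_+\}$, and every representative of $H^*$ has the form $H_I$.*

*(b) If $|I|\le t$, then $H_I\equiv H^*$ exactly if the sets $S_i$, $i\in I$, cover $U$.*

*(c) $N(\mathcal D)\le2^{t^t}m^t+m+1$.*

*Proof.* The record $D_{u,L}$ satisfies $H_I$ exactly if $I\subseteq R_{u,L}$. Since $t<p_u\le n$, no $R_{u,L}$ equals $[n]$. Hence $\mathcal D[H^*]=\{D_+\}$. Every representative is satisfied by $D_+$, which gives (a).

If the sets indexed by $I$ cover $U$, then $I$ lies in no $R_{u,L}$. If they miss $u$ and $|I|\le t$, then $I\subseteq R_{u,L}$ for the set $L$ of residues of $I$ modulo $p_u$. This proves (b).

For (c), a description that mentions a value other than 1 is satisfied by at most one record. Such descriptions account for at most $m+1$ classes.

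The extension of $H_I$ is determined by the intersection $Z(I)$ of all sets $R_{u,L}$ containing $I$, where the empty intersection is $[n]$. Since $R_{u,L}\cap R_{u,L'}=R_{u,L\cap L'}$, we can write $Z(I)$ as an intersection of sets $R_{u,L}$ with pairwise distinct $u$. So either $Z(I)$ is an intersection of fewer than $t$ such sets, or it is a subset of an intersection of exactly $t$ of them with distinct $u$.

An intersection of the second kind has at most $t^t$ elements. This holds because the product of its $t$ primes is at least $n$, so by the Chinese remainder theorem each choice of $t$ residues fits at most one $i\in[n]$. There are at most $m^t$ ways to choose at most $t$ of the $m-1$ pairs $(u,L)$, and each choice accounts for at most $2^{t^t}$ sets $Z(I)$. □

Thus about $n$ records and about $n^t$ classes suffice to preserve the covering behavior of all subfamilies of size up to $t$. This gives the main result.

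**Theorem 3** *Fix $\rho\ge1$, $0<\epsilon\le1/\rho$, and $c\ge1$. Unless SETH fails, no randomized algorithm solves* $\rho$-REPRESENTATIVE *in time $O(N^{1/\rho-\epsilon}(nm)^c)$ with $N=N(\mathcal D)$. The same holds if $N$ is an upper bound on $N(\mathcal D)$ supplied with the input.*

*Proof.* Suppose there is such an algorithm. Choose an integer $k$ with $\epsilon\rho k\ge2c+1$ and put $t=\lfloor\rho k\rfloor$. Then $t\ge k\ge3$.

Given a $d$-CNF formula with $v$ variables, apply Lemma 1 and then Construction 1. Since $|U|$ is polylogarithmic, the prime number theorem provides the required primes for all large $n$. The dataset is built in time $n^{2+o(1)}$ and has $m\le n^{1+o(1)}$ records. The explicit bound of Lemma 2(c) is at most $n^{t+o(1)}$.

Run the algorithm on $H^*$. If the formula is satisfiable, then $\mathrm{opt}(H^*)\le k$, and a correct output has length at most $t$. Otherwise $H^*$ has no representative of length at most $t$. Inspecting the output therefore decides satisfiability. The total time is at most
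$$n^{2+o(1)}+n^{t(1/\rho-\epsilon)+2c+o(1)}\ \le\ n^{k-1+o(1)}\ =\ 2^{(1-1/k+o(1))v}.$$
As $k$ does not depend on $d$, this contradicts SETH. □

**Corollary 4** *Fix $\rho,\epsilon,c$ as above. Unless SETH fails, no algorithm lists a representative of at most $\rho$ times the minimum length for each interesting class in time $O(|\mathcal S^\equiv|^{1/\rho-\epsilon}(nm)^c)$. This holds for the binomial test quality function, with any optimistic estimator, even if exactly one class is interesting.*

*Proof.* Label $D_+$ positive and all other records negative. An extension of size $e$ that contains $D_+$ has quality $\sqrt{e/m}\,(1/e-1/m)$. This is positive for $e=1$ and strictly decreasing in $e$. No other extension has positive quality. With the quality of $H^*$ as threshold, only the class of $H^*$ is interesting. Since $|\mathcal S^\equiv|\le N(\mathcal D)$, the preceding proof applies. □

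The private values $*_{u,L}$ serve only to keep the total number of classes small. If we replace them all by 0, the bound of Lemma 2(c) remains valid for $N(H^*)$. Hence Theorem 3 also holds for binary attributes, with $N(H)$ in place of $N(\mathcal D)$.

## 4 The Number of Closure Evaluations

Apart from quality values, the inductive algorithm of [3] uses the data only through $\sigma$. In this section an algorithm is given $C=\sigma(H)$ and may evaluate $\sigma$ on subsets of $C$. It has no other access to the data, and all other computation is free. In this model the exponent can be determined exactly for integer $\rho$.

The lower bound hides a random solution, as is usual for oracle bounds on subset problems (compare [6]). The upper bound uses the union bound behind Occam's razor [2].

**Theorem 5** *In the closure evaluation model the following hold.*

*(a) For fixed $\rho\ge1$, $0<\epsilon\le1/\rho$, and $c\ge1$, no randomized algorithm solves* $\rho$-REPRESENTATIVE *with $O(N(H)^{1/\rho-\epsilon}n^c)$ evaluations.*

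*(b) For every integer $\rho\ge1$, an expected number of $O(N(H)^{1/\rho}n^2)$ evaluations suffices.*

*Proof.* For (a), fix an integer $k>c/(\epsilon\rho)$ and put $t=\lfloor\rho k\rfloor$. For large $n$, let $J$ be a uniformly random $k$-subset of $[n]$. Take as records the all-ones vector and the indicator vectors of all sets of size at most $t$ that do not contain $J$. Let $H=C=H_{[n]}$.

Then $\sigma(H_I)=H_I$ if $|I|\le t$ and $J\not\subseteq I$, and $\sigma(H_I)=C$ otherwise. So $N(H)=O(n^t)$, and the correct outputs are the $H_I$ with $J\subseteq I$ and $|I|\le t$. Until such a set is queried, the answers do not depend on $J$. A fixed set of size at most $t$ contains $J$ with probability at most $\binom tk/\binom nk$. Hence $\Omega(n^k)$ evaluations are needed, whereas $N(H)^{1/\rho-\epsilon}n^c=o(n^k)$.

For (b), do the following for $k=0,1,2,\dots$:

1. **set** $\mathcal K$ to the family of all $k$-subsets of $C$
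2. **while** $\mathcal K\ne\emptyset$, let $G$ be the union of $\rho$ independent uniform members of $\mathcal K$; **return** $G$ if $\sigma(G)=C$, and otherwise delete all subsets of $\sigma(G)$ from $\mathcal K$

Each unsuccessful iteration deletes something, and a minimum representative is never deleted. So the procedure returns at some $k\le\mathrm{opt}(H)$.

Put $\theta=(2N(H))^{-1/\rho}$. A closed set that contains less than a fraction $\theta$ of the members of $\mathcal K$ equals $\sigma(G)$ with probability below $\theta^\rho=1/(2N(H))$. So with probability at least $1/2$ an iteration either returns or deletes a fraction $\theta$ of $\mathcal K$. Since $|\mathcal K|\le2^n$, each value of $k$ takes $O(n/\theta)$ iterations in expectation. □

The procedure in (b) is not efficient, because it has to sample from a family that may be far larger than $N(H)$. The next two sections avoid this by sampling only from short explicit lists.

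## 5 Compressing Lists of Descriptions

Fix $H$ and a number $N\ge N(H)$. We show that after committing to a few random members of a list of descriptions, little information is needed to specify any further member.

Let $\mu$ be a distribution on subsets of $\sigma(H)$. An **$s$-sample** is the closure of the union of $s$ independent draws from $\mu$. Write $\mathrm{Ent}$ for Shannon entropy. For a $\tau$-sample $X$ and an independent $s$-sample $Y$, where $\tau\ge0$ and $s\ge1$, put
$$f(\tau,s)=\frac1s\,\mathrm{Ent}(X\vee Y\mid X).$$
Clearly $f(0,s)\le(\log N)/s$. Moreover, $f$ is non-increasing in $\tau$. Indeed, for a further independent sample $X'$,
$$\mathrm{Ent}(X\vee X'\vee Y\mid X\vee X')=\mathrm{Ent}(X\vee X'\vee Y\mid X,X')\le\mathrm{Ent}(X\vee Y\mid X).$$

Entropies of unions of independent sets also appear in Gilmer's work on union-closed families [8], where they are bounded from below. We need an upper bound, which comes from comparing the rows and columns of an array of samples.

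**Lemma 6** *For all integers $\tau\ge0$ and $a,s\ge1$, we have $f(\tau+a^2s,\,s)\le2f(\tau,\,as)$.*

*Proof.* Take a $\tau$-sample $X$ and an $a\times a$ array of $s$-samples $Y_{ij}$, all independent. Define
$$V_i=X\vee\bigvee_jY_{ij},\qquad W_j=X\vee\bigvee_iY_{ij},\qquad X_i=X\vee\bigvee_{i'\ne i}V_{i'},\qquad E_{ij}=X_i\vee Y_{ij}.$$
Let $V=(V_1,\dots,V_a)$ and $\varphi=as\,f(\tau,as)$. Then $\mathrm{Ent}(V_i\mid X)=\mathrm{Ent}(W_j\mid X)=\varphi$.

First fix a column $j$. Each $V_i$ depends only on $X$ and row $i$, so the rows remain independent given $(X,V)$. The pair $(X,V)$ also determines every $X_i$. Hence $E_{1j},\dots,E_{aj}$ are independent given $(X,V)$. Since $Y_{i'j}\subseteq X_i$ for $i'\ne i$, we have $E_{ij}=X_i\vee W_j$. Therefore
$$\sum_i\mathrm{Ent}(E_{ij}\mid X,V)=\mathrm{Ent}(E_{1j},\dots,E_{aj}\mid X,V)\le\mathrm{Ent}(W_j\mid X,V)\le\varphi.\tag{1}$$

Now fix a row $i$, and let $V_{-i}$ be $V$ without $V_i$. The set $X_i$ is a $\tau'$-sample for $\tau'=\tau+a(a-1)s$. It is determined by $(X,V_{-i})$, which is independent of row $i$. So given $(X,V_{-i})$, the variables $E_{i1},\dots,E_{ia}$ are independent, each with conditional entropy $s f(\tau',s)$. By the chain rule,
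$$\begin{aligned}as\,f(\tau',s)&=\mathrm{Ent}(E_{i1},\dots,E_{ia}\mid X,V_{-i})\\&\le\mathrm{Ent}(V_i\mid X,V_{-i})+\sum_j\mathrm{Ent}(E_{ij}\mid X,V)\\&\le\varphi+\sum_j\mathrm{Ent}(E_{ij}\mid X,V).\end{aligned}$$
Summing over $i$ and using (1) gives $a^2s\,f(\tau',s)\le2a\varphi$, that is, $f(\tau',s)\le2f(\tau,as)$. The claim follows because $\tau'\le\tau+a^2s$. □

**Lemma 7** *If $T=2^js$ for integers $j\ge3$ and $s\ge1$, then $f(T,s)\le16j(\log N)/T$.*

*Proof.* Put $j_l=\min\{j,\,2^l+l+2\}$, and let $L$ be the least index with $j_L=j$. Then $j_0=3$ and $2^L\le2j$.

Let $s_l=T/2^{j_l}$, and for $l<L$ let $a_l=s_l/s_{l+1}$. These are integers. For $l<L$ we have $j_{l+1}-2j_l\le-l-1$, so
$$a_l^2s_{l+1}=T\,2^{j_{l+1}-2j_l}\le T\,2^{-l-1}.$$
These numbers sum to at most $T$. Applying Lemma 6 $L$ times and then monotonicity gives $f(T,s)\le2^Lf(0,T/8)\le16j(\log N)/T$. □

Lemma 7 concerns an average description. Multiplicative reweighting [1] turns it into a guarantee for every description in a list. As in rejection sampling protocols [10], we identify a description by the position of the first suitable sample.

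**Lemma 8** *Let $\mathcal B$ be a list of $M\ge2$ subsets of $\sigma(H)$, and let $T=2^js$ be as in Lemma 7. There is a randomized procedure* COMPRESS$(\mathcal B,T,s)$ *that runs in time polynomial in $M,T,n,m$ and returns sets $X,Y_1,\dots,Y_{2M}$ with the following properties.*

*(a) $X$ is a union of at most $T$ members of $\mathcal B$, and each $Y_i$ is a union of at most $s$ members.*

*(b) For every $B\in\mathcal B$ there is an index $i$ with*
$$X\vee B=X\vee Y_i\quad\text{if }s=1,\qquad\qquad B\subseteq X\vee Y_i\quad\text{if }s>1.\tag{2}$$

*(c) For every $B\in\mathcal B$, the least such index $\mathrm{ind}(B)$ satisfies*
$$\mathbb E\,\lceil\log\mathrm{ind}(B)\rceil\le24j(\log N)/T+4.$$

*Proof.* A *trial* for a distribution $\mu$ on $\mathcal B$ takes $X$ to be a union of $T$ draws and each of $Y_1,\dots,Y_M$ to be a union of $s$ draws, all independent. It takes $Y_{M+1},\dots,Y_{2M}$ to be the list $\mathcal B$ itself. Then (a) and (b) hold.

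Let $\pi(X,B)$ be the probability that a union of $s$ fresh draws satisfies (2). We claim that, for $B$ drawn from $\mu$ independently of $X$,
$$\mathbb E\log\frac1{\pi(X,B)}\le f(T,s).\tag{3}$$
For $s=1$ the two sides are equal by the definition of conditional entropy.

For $s>1$, fix $X$ and let $Z=X\vee B_1\vee\dots\vee B_s$ for independent draws $B_i$. By independence, the mutual informations satisfy
$$s\,I(B_1;Z)\le I(B_1,\dots,B_s;Z)=\mathrm{Ent}(Z).$$
Given $B_1=B$, the event $B\subseteq Z$ is certain, while its unconditional probability is $\pi(X,B)$. So the conditional law of $Z$ has relative entropy at least $\log(1/\pi(X,B))$ with respect to the law of $Z$. Averaging over $B$ gives $I(B_1;Z)\ge\mathbb E_B\log(1/\pi(X,B))$. Averaging over $X$ proves (3).

Given $X$ and $B$, continue $Y_1,\dots,Y_M$ to an infinite independent sequence, and let $\Gamma$ be the first position in it that satisfies (2). Then $\mathbb E\,\Gamma=1/\pi(X,B)$ and $\mathrm{ind}(B)\le2\Gamma$. Write $\ell(B)=\lceil\log\mathrm{ind}(B)\rceil$. Jensen's inequality, (3), and Lemma 7 show that a trial for any $\mu$ satisfies
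$$\mathbb E\sum_B\mu(B)\,\ell(B)\le16j(\log N)/T+2.\tag{4}$$

Put $\lambda=\lceil\log2M\rceil$, so that $0\le\ell(B)\le\lambda$. Give every $B$ weight 1 and run $\lambda^2$ trials. Trial $i$ uses the distribution $\mu_i$ proportional to the current weights. It yields values $\ell_i(B)$, and the weight of each $B$ is then multiplied by $1+\ell_i(B)/\lambda$. Let $\bar\ell_i=\sum_B\mu_i(B)\ell_i(B)$.

Since $2^z\le1+z\le e^z$ on $[0,1]$, comparing the final weight of $B$ with the final total weight gives
$$2^{\sum_i\ell_i(B)/\lambda}\le M\,e^{\sum_i\bar\ell_i/\lambda}.$$
Hence
$$\frac1{\lambda^2}\sum_i\ell_i(B)\le1+\frac32\cdot\frac1{\lambda^2}\sum_i\bar\ell_i.$$
The procedure returns the sets of a uniformly chosen trial. Taking expectations and using (4) proves (c). □

## 6 Approximate Representative Construction

Suppose that $\mathrm{opt}(H)=k$. Algorithm 1 maintains a set $X^*$ of committed constraints and a list $\mathcal B$ of descriptions. Some $p$ unknown members of $\mathcal B$, of total length at most $k$, should complete $X^*$ to a representative of $H$.

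Each round compresses the list and adds unions of pairs, which lowers $p$ by a constant factor. Early rounds commit few constraints because their descriptions are short. Once $p$ is small, a final compression makes an exhaustive search affordable.

For an integer $r\ge4$ we use the parameters
$$\beta=\lceil(\log N)/r\rceil,\qquad P=\min\{k,\,16\lceil\log r\rceil\},\qquad j=\max\{3,\lceil\log P\rceil\},$$
$$K=2^{192\beta+16},\qquad Q=48j\beta+8P,\qquad T_2=2^jr,$$
and we let $T_1$ be the least power of two that is at least $r\log r$.

---

**Algorithm 1** Representative Construction by Repeated Compression

Require: description $H$, bound $N\ge N(H)$, integers $k\ge1$ and $r\ge4$

Output: a representative of $H$ of length at most $40rk$, or failure

1. $\mathcal B\leftarrow\{\emptyset\}\cup\{\{c\}\colon c\in\sigma(H)\}$, $\ X^*\leftarrow\emptyset$, $\ p\leftarrow k$
2. **while** $p>P$ **do**
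3. &emsp; $\mathcal B'\leftarrow\{B\in\mathcal B\colon|B|\le2k/p\}$
4. &emsp; $(X,Y_1,Y_2,\dots)\leftarrow$ COMPRESS$(\mathcal B',T_1,1)$, $\ X^*\leftarrow X^*\cup X$
5. &emsp; form $\mathcal C$ by taking, for each $Y_i$ with $i\le K$, one shortest $B\in\mathcal B'$ with $X\vee B=X\vee Y_i$
6. &emsp; $\mathcal B\leftarrow\mathcal B\cup\{B\cup B'\colon B,B'\in\mathcal C\}$, $\ p\leftarrow p-\lfloor p/8\rfloor$
7. $(X,Y_1,Y_2,\dots)\leftarrow$ COMPRESS$(\mathcal B,T_2,r)$, $\ X^*\leftarrow X^*\cup X$
8. **for all** index tuples $(i_1,\dots,i_P)$ with $\sum_a\lceil\log i_a\rceil\le Q$ **do**
9. &emsp; $G\leftarrow X^*\cup Y_{i_1}\cup\dots\cup Y_{i_P}$; **if** $G\equiv H$ **then return** $G$

---

**Theorem 9** *Given $\rho\ge4$ and a bound $N\ge N(H)$, a randomized algorithm solves* $\rho$-REPRESENTATIVE *in time*
$$N^{O(\log\log\rho/\rho)}\,(nm)^{O(1)}.$$
*The implied constants are absolute, so $\rho$ may depend on the input.*

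*Proof.* If $\emptyset\equiv H$, return $\emptyset$. Otherwise return $\sigma(H)$ if $\rho\ge n$, and use the exact algorithm of [3] if $\rho<160$. In the remaining case put $r=\lfloor\rho/40\rfloor$ and consider Algorithm 1 with $k\le n$.

If the while loop is entered, then $P=16\lceil\log r\rceil\ge32$. Each round multiplies $p$ by at most $15/16$. So there are at most $11\log k$ rounds, and the values $1/p$ at their beginnings sum to at most $16/P$.

*Length.* Line 4 commits at most $T_1\cdot2k/p$ constraints. Since $T_1\le2r\log r$, all rounds together commit at most $32T_1k/P\le4rk$. Every member of $\mathcal B$ has length at most $4k/P$, and $T_2\le8Pr$. So lines 7 and 9 add at most $(T_2+Pr)\cdot4k/P\le36rk$ constraints. Any output therefore has length at most $40rk\le\rho k$.

*Success probability.* Let $k=\mathrm{opt}(H)$. Consider the following invariant, which holds after line 1:

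> There are $B_1,\dots,B_p\in\mathcal B$, repetitions allowed, with $\sum_a|B_a|\le k$ and $X^*\cup B_1\cup\dots\cup B_p\equiv H$.

Suppose it holds at the beginning of a round. At least $p/2$ of the $B_a$ lie in $\mathcal B'$. Since $3\le\log T_1\le2\log r$, Lemma 8 gives $\mathbb E\lceil\log\mathrm{ind}(B_a)\rceil\le48\beta+4$ for each of them. By Markov's inequality, each has $\mathrm{ind}(B_a)>K$ with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ this happens to at most half of them.

In that case at least $p/4$ of the $B_a$ can be replaced by members of $\mathcal C$. The replacements are no longer than the originals, and they give the same closure together with $X\subseteq X^*$. Uniting $\lfloor p/8\rfloor$ disjoint pairs of them restores the invariant.

Thus the invariant holds after the loop with probability at least $k^{-11}$. Pad the $B_a$ with empty sets so that there are exactly $P$ of them. For the call in line 7, Lemma 8 and $2^j\ge P$ give
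$$\mathbb E\sum_{a=1}^P\lceil\log\mathrm{ind}(B_a)\rceil\le P\left(\frac{24j\log N}{2^jr}+4\right)\le\frac Q2.$$
So with probability at least $1/2$ the tuple $(\mathrm{ind}(B_1),\dots,\mathrm{ind}(B_P))$ is admitted in line 8. For this tuple $\sigma(G)$ contains $X^*$ and every $B_a$, so $G\equiv H$.

One run therefore succeeds with probability at least $k^{-11}/2$. We perform $4n^{11}$ runs for every $k\in[n]$ and return the shortest representative found. It has length at most $\rho\,\mathrm{opt}(H)$ with probability at least $1-e^{-2}>2/3$.

*Time.* Throughout a run, $|\mathcal B|\le n+1+11K^2\log k$ with $K=O(N^{192/r})$. Lines 1 to 7 take time polynomial in this bound and in $n,m$.

In line 8 there are at most $\binom{Q+P}{P}\le2^{Q+P}$ choices for the numbers $\lceil\log i_a\rceil$, and each corresponds to at most $2^Q$ tuples. The number of tuples is thus at most
$$2^{2Q+P}\le N^{96j/r}\,2^{96j+17P}.$$
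The last factor is polynomial in $r\le n$, and $j=O(\log\log\rho)$. □

Together with Construction 1, this nearly determines the ratio available within a fixed polynomial time bound when the closure system has polynomial size.

**Corollary 10** *For a given integer $w\ge4$, consider datasets with at most $(nm)^w$ equivalence classes.*

*(a) A randomized algorithm achieves ratio $\lceil w\log\log w\rceil$ in time $O((nm)^{c_0})$, where $c_0$ is an absolute constant.*

*(b) Unless SETH fails, for all fixed integers $c\ge1$ and $w\ge2c+1$, ratio $w/(2c+1)$ cannot be achieved in time $O((nm)^c)$.*

*Proof.* Part (a) is Theorem 9 with $N=(nm)^w$. For (b), use the reduction of Theorem 3 with $k=2c+1$ and $t=w$. By Lemma 2(c) the dataset has at most $(nm)^w$ classes for large $n$. The assumed algorithm would decide satisfiability in time $n^{2c+o(1)}=n^{k-1+o(1)}$. □

## 7 Conclusion

*Discussion* The greedy and the inductive algorithm of [3] lie at the two ends of a trade-off between description length and search effort. Under SETH, a constant slack $\rho$ can at best reduce the search space to about its $\rho$-th root, even if only one subgroup has to be described. In the closure evaluation model this exponent is exact for integer $\rho$. For running time it is correct up to a factor $O(\log\log\rho)$. The constants in Algorithm 1 are large, and it improves on the exact method only for large $\rho$. Its purpose is to show that Theorem 3 cannot be strengthened much.

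*Future Work* The main open question is whether time $N^{1/\rho+o(1)}(nm)^{O(1)}$ is achievable, in particular for $\rho=2$. By Theorem 5(b), a larger lower bound for integer $\rho$ cannot come from counting closure evaluations. It also remains to extend Theorem 3 to ratios that grow with the dataset, and to derandomize Theorem 9.
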